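# Projection onto the Ordered Weighted ℓ₁ Ball: Convex Closed Forms for the Multiplier and Exponential Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The ordered weighted ℓ₁ (OWL) norm, its dual, and the threshold of the projection onto an ℓ₁ ball can all be built from affine functions by polynomially many sums, maxima, and non-negative scalings. We call such expressions *convex circuits*; they include input-convex ReLU networks. The Lagrange multiplier of the projection onto an OWL ball is also convex and piecewise linear, but it is usually obtained by root finding. This paper shows that its smallest exact convex circuit has size $2^{\Theta(n)}$, for almost every weight vector and for $w_i=2^{-i}$, with no restriction on depth or constants. For arbitrary weights, the optimal size lies between $2^{\Omega(\rho)}$ and $n^{O(\rho+1)}$, where $\rho$ is an explicit additive invariant of the weights. For OSCAR it is polynomial. We also prove a trade-off between depth and accuracy for convex circuits below an exponential size. As a by-product, we obtain a polytope with $2m$ facets whose support function needs convex circuits of size $2^{\Omega(m)}$. The lower bounds do not apply to algorithms that branch, divide, or subtract intermediate results.

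## I. Introduction

The *ordered weighted* ℓ₁ (OWL) norm is used in signal processing and statistics to select variables and to group correlated ones [4], [16]. It contains the ℓ₁ norm, the ℓ∞ norm, and the OSCAR regularizer [5] as special cases.

Zeng and Figueiredo [16] derived its atomic formulation and a closed form for its dual. Knowing no closed form for the projection onto an OWL ball, they computed the Lagrange multiplier $\theta^*$ of that projection as the root of a scalar function $g$. Davis [7] later gave an exact $O(n\log n)$ algorithm, which branches and divides by quantities that depend on the input. Other root-finding methods appear in [13], [15].

Two special cases suggest that a short formula for $\theta^*$ might exist. Let $S_k(\mathbf v)$ be the sum of the $k$ largest magnitudes in $\mathbf v$. For the ℓ₁ ball of radius $\varepsilon$ (see [6]), and for any OWL ball of radius zero (where $\theta^*$ is the dual norm), we have, respectively,

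$$\theta^*=\max\Big\{0,\max_k \frac{S_k(\mathbf v)-\varepsilon}{k}\Big\},\qquad \theta^*=\max_k\frac{S_k(\mathbf v)}{w_1+\dots+w_k}.\tag{1}$$

Both expressions are built from affine functions by $O(n^2)$ sums, maxima, and non-negative scalings. This paper asks how far closed forms of this kind, which we call *convex circuits*, extend to general weights and radii. Its contributions are as follows.

- **An exponential lower bound.** For almost all weights, and for $w_i=2^{-i}$, exact convex circuits for $\theta^*$ need size $2^{\Omega(n)}$ at any depth. In contrast, $g$ always has a convex circuit of size $O(n^3)$.
- **Bounds for every weight vector.** An invariant $\rho(\mathbf w)$ places the optimal size between $2^{\Omega(\rho)}$ and $n^{O(\rho+1)}$. For OSCAR, we give an exact circuit of polynomial size.
- **A lower bound for approximation.** Accuracy $\delta$ is always attainable with size $O(n^4\log(1/\delta))$. For $w_i=2^{-i}$, this dependence on $\delta$ is optimal, up to factors polynomial in $n$, until the size becomes exponential.
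- **A separation from linear programming.** A polytope with $2m$ facets can require $2^{\Omega(m)}$ steps to be built from points by Minkowski sums, dilations, and convex hulls of pairs.

The closest earlier work is that of Hertrich and Loho [8], who bound the size of input-convex networks [1] from below by extension complexity. That is the only method we know of that gives superpolynomial bounds for this model at unrestricted depth. It cannot give our bounds, because the epigraph of $\theta^*$ has a linear programming formulation of size $O(n^3)$. The bounds for tropical circuits in [10], [11] concern a model without real scalings, and [3] gives depth bounds for input-convex networks.

For general ReLU networks, Krishnan and Mossel [12] prove a width–depth trade-off that is superpolynomial at depth $o(n/\log n)$. Hertrich and Sering [9] ask for a strongly polynomial-time function that needs superpolynomial general networks. We do not settle that question.

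Our proof discards a few inputs at each gate, in the manner of Razborov's approximation method [14]. It also uses a pigeonhole argument on sums of binary vectors that is familiar from work on subset sum [2].

The paper is organized as follows. Section II derives a formula for the multiplier and defines the model. Sections III and IV present the lower and upper bounds, and Section V concludes. The three theorems are proved in the appendices.

### Notation

Bold letters denote vectors, $\mathbf e_j$ is a standard basis vector, $\mathbf 1$ is the all-ones vector, and $a_+=\max\{a,0\}$. The vector $|\mathbf v|_\downarrow$ lists the magnitudes of $\mathbf v$ in non-increasing order, and $\mathcal K=\{\mathbf x\in\mathbb R^n:x_1\ge\dots\ge x_n\ge0\}$. The *separation* of numbers $a_1,\dots,a_m$ is the minimum of $|\sum_j\sigma_ja_j|$ over non-zero $\boldsymbol\sigma\in\{-1,0,1\}^m$. It is positive exactly when their $2^m$ subset sums are distinct.

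## II. The Multiplier and Its Closed Forms

### A. The OWL Norm and the Root-Finding Problem

For $\mathbf w\in\mathcal K\setminus\{\mathbf 0\}$, the OWL norm is $\Omega_{\mathbf w}(\mathbf v)=\mathbf w^T|\mathbf v|_\downarrow$. We use three facts from [16].

1. Its atoms in $\mathcal K$ are $\mathbf b^{(k)}=(\mathbf e_1+\dots+\mathbf e_k)/(w_1+\dots+w_k)$, and they generate the cone $\mathcal K$.
2. Its dual norm $\Omega^*_{\mathbf w}$ is the second expression in (1).
3. For $\theta\ge0$, the sorted magnitudes of $\operatorname{prox}_{\theta\Omega_{\mathbf w}}(\mathbf v)$ are $\operatorname{proj}_{\mathcal K}(|\mathbf v|_\downarrow-\theta\mathbf w)$.

Fix a radius $\varepsilon>0$, and let

$$g(\mathbf v,\theta)=\Omega_{\mathbf w}\big(\operatorname{prox}_{\theta\Omega_{\mathbf w}}(\mathbf v)\big)-\varepsilon,\qquad \theta^*(\mathbf v)=\min\{\theta\ge0:g(\mathbf v,\theta)\le0\}.$$

The projection of $\mathbf v$ onto the ball of radius $\varepsilon$ is $\operatorname{prox}_{\theta^*(\mathbf v)\Omega_{\mathbf w}}(\mathbf v)$, and $0\le\theta^*(\mathbf v)\le\Omega^*_{\mathbf w}(\mathbf v)$.

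### B. An Atomic Formula for the Multiplier

For $G=\{k_1<\dots<k_r\}\subseteq\{1,\dots,n\}$, let $\mathbf w^G$ be the orthogonal projection of $\mathbf w$ onto the span of $\{\mathbf b^{(k)}:k\in G\}$. With $k_0=0$, it is obtained by averaging $\mathbf w$ over each *block* $\{k_{l-1}+1,\dots,k_l\}$ and setting the entries after $k_r$ to zero. Write

$$q_G=\|\mathbf w^G\|_2^2=\mathbf w^T\mathbf w^G.$$

Notice that $\mathbf w^G\in\mathcal K$. Its partial sums are at most those of $\mathbf w$, thus $\Omega^*_{\mathbf w}(\mathbf w^G)\le1$. Ratios like those in the next lemma appear in the algorithm of [7].

**Lemma 1.** *For $\theta\ge0$,*

$$g(\mathbf v,\theta)=\max_G\big\{\Omega_{\mathbf w^G}(\mathbf v)-\theta q_G\big\}-\varepsilon,$$

*where $G=\emptyset$ contributes zero to the maximum. Consequently, $g(\mathbf v,\cdot)$ has at most one root, and*

$$\theta^*(\mathbf v)=\max\Big\{0,\ \max_{G\ne\emptyset}\frac{\Omega_{\mathbf w^G}(\mathbf v)-\varepsilon}{q_G}\Big\}.\tag{2}$$

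*Proof:* Let $\mathbf u=|\mathbf v|_\downarrow$, $\mathbf x=\operatorname{proj}_{\mathcal K}(\mathbf u-\theta\mathbf w)$, and $\mathbf r=\mathbf u-\theta\mathbf w-\mathbf x$. Then $\mathbf r^T\mathbf x=0$, and $\mathbf r^T\mathbf y\le0$ for all $\mathbf y\in\mathcal K$. For any $G$, it follows that

$$(\mathbf w^G)^T(\mathbf u-\theta\mathbf w)\le(\mathbf w^G)^T\mathbf x\le\Omega_{\mathbf w}(\mathbf x).$$

Now let $G$ index the atoms with positive coefficients in the expansion of $\mathbf x$. Their span contains $\mathbf x$ and $\mathbf w^G$ and is orthogonal to $\mathbf r$, so both inequalities become equalities. The remaining claims follow because $q_G>0$ for $G\ne\emptyset$. ∎

Formula (2) shows that $\theta^*$ is convex, but it has $2^n$ terms. The question is whether it can be shortened by nesting and reusing subexpressions.

### C. Convex Circuits

A *convex circuit* is a finite sequence of functions, the last of which is its output. Each function is one of the following:

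1. an affine function of the input;
2. a non-negative linear combination of earlier functions;
3. the maximum of $r\ge2$ earlier functions.

The constants are arbitrary real numbers and may depend on $\mathbf w$ and $\varepsilon$. The *size* is the total number of scalar operations. The *number of maxima* $M$ charges $r-1$ to each step of type 3 and nothing to the other steps. The *depth* $d$ is the largest number of steps of type 3 along a chain of dependencies. An input-convex network with $M$ ReLU units is a convex circuit with $M$ maxima.

For example, $S_1,\dots,S_n$ are computed with size $O(n^2)$ by the recursion

$$S_k^{(i)}=\max\big\{S_k^{(i-1)},\ S_{k-1}^{(i-1)}+\max\{v_i,-v_i\}\big\},\qquad S_k^{(0)}=S_0^{(i)}=0,\tag{3}$$

where $S_k=S_k^{(n)}$. Every OWL norm is a non-negative combination of these functions.

We say that an output $\varphi$ has *accuracy $\delta$* if $|\varphi(\mathbf v)-\theta^*(\mathbf v)|\le\delta\,\Omega^*_{\mathbf w}(\mathbf v)$ for all $\mathbf v\in\mathcal K$. Only inputs in $\mathcal K$ are tested, so the lower bounds hold even if sorting and removing signs are free.

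## III. Lower Bounds

### A. A Model Root-Finding Problem

Given $c_1,\dots,c_m>0$ and $\mathbf t\in\mathbb R^m$, let $\psi(\mathbf t)$ be the unique solution of

$$\psi=\sum_{j=1}^m c_j\,(t_j-\psi)_+.\tag{4}$$

The next theorem, proved in Appendix A, is the main step.

**Theorem 1.** *Let $c_1,\dots,c_m>0$ have separation $\gamma>0$, and let $B=1+\sum_jc_j$. Consider a convex circuit with depth $d$ and $M\le(4/3)^{m/2}-1$ maxima. Its output $\varphi$ satisfies*

$$\max_{\|\mathbf t\|_\infty\le B}|\varphi(\mathbf t)-\psi(\mathbf t)|\ \ge\ \frac1{3mB}\Big(\frac{\gamma}{5B}\Big)^{d+1}.$$

**Corollary 1.** *Consider the polytope*

$$P=\Big\{\mathbf x\in\mathbb R^m:\ 0\le x_j\le2^j\Big(1-\sum_ix_i\Big),\ j=1,\dots,m\Big\}.$$

*Any construction of $P$ from points, by Minkowski sums, non-negative dilations, and convex hulls of two polytopes, uses at least $(4/3)^{m/2}-1$ convex hulls. Intermediate polytopes may be reused.*

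*Proof:* With $c_j=2^j$, the points of $P$ are those of the form $x_j=c_jz_j/(1+\mathbf c^T\mathbf z)$, for $\mathbf z\in[0,1]^m$. The inequality $\mathbf t^T\mathbf x\le\psi(\mathbf t)$ is equivalent to $\sum_jc_jz_j(t_j-\psi)\le\psi$. By (4), this holds for all $\mathbf z$, with equality for some. Thus $\psi$ is the support function of $P$. The three operations act on support functions as sums, scalings, and maxima, so Theorem 1 applies. ∎

A polytope with an extended formulation of $k$ inequalities has at most $2^k$ vertices, so $2^k$ convex hulls always suffice. The gap in Corollary 1 is therefore the largest possible, up to the constant in the exponent.

### B. The Split Rank of a Weight Vector

Let $\mu(i,j)$ be the mean of $w_{i+1},\dots,w_j$. A *split* is a triple of integers $0\le i<k<j\le n$. Its *support* is $\{i+1,\dots,j\}$, and its *value* is

$$a=\frac{(k-i)(j-k)}{j-i}\,\big(\mu(i,k)-\mu(k,j)\big)^2.$$

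This is the increase in $q_G$ when the block $\{i+1,\dots,j\}$ is cut after position $k$.

The *split rank* $\rho(\mathbf w)$ is the largest number of splits with pairwise disjoint supports whose values have distinct subset sums. Clearly, $\rho(\mathbf w)\le n/2$. The next theorem is proved in Appendix B.

**Theorem 2.** *Suppose that $\mathbf w$ has $m\ge1$ splits with pairwise disjoint supports, whose values have separation $\Delta>0$. If a convex circuit with depth $d$ and $M\le(4/3)^{m/2}-1$ maxima has accuracy $\delta$, then*

$$\delta\ \ge\ \frac1{3n^3}\Big(\frac{\Delta}{5\|\mathbf w\|_2^2}\Big)^{d+1}.$$

*In particular, for every $\mathbf w$ and every $\varepsilon>0$, an exact convex circuit for $\theta^*$ has at least $(4/3)^{\rho(\mathbf w)/2}-1$ maxima.*

### C. Examples

**Corollary 2.** *The smallest exact convex circuit for $\theta^*$ has size:*

*(a) $2^{\Theta(n)}$, for Lebesgue-almost every $\mathbf w\in\mathcal K$ and for $w_i=2^{-i}$;*

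*(b) $2^{\Omega(n/\log n)}$, for $w_i=1/i$;*

*(c) $2^{\Omega(\sqrt n)}$, for some weights in $\{1,\dots,n\}$.*

*Proof:* (a) Use the splits with supports $\{2j-1,2j\}$, for $j\le n/2$, whose values are $(w_{2j-1}-w_{2j})^2/2$. A non-trivial signed sum of these values is a non-zero polynomial in $\mathbf w$, so it vanishes only on a null set. For $w_i=2^{-i}$, the values are $16^{-j}/2$, which have distinct subset sums. The upper bound follows from (2) and (3).

(b) Use the supports $\{p,p+1\}$, for odd primes $p<n$. The values are $1/(2p^2(p+1)^2)$. In a non-trivial signed sum, the largest prime involved divides only one denominator, so the sum is non-zero. There are $\Omega(n/\log n)$ such primes.

(c) For each prime $p\le\sqrt n$ and each integer $0\le l<\lfloor\log_4p\rfloor$, reserve a separate interval of $p$ indices. By Chebyshev's estimates, the number of intervals is $\Omega(\sqrt n)$ and at most $\sqrt n$, so they fit in $\{1,\dots,n\}$. Set $w_n=1$. Let $\mathbf w$ drop by $2^l$ after the first index of the interval $(p,l)$, and nowhere else. Each drop is at most $p/2$, thus $w_1\le1+n/2$.

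The split at that drop has value $4^l(p-1)/p$. A non-trivial signed sum of the values is $\sum_pn_p(p-1)/p$, where the integers $n_p$ satisfy $|n_p|<p$ and are not all zero. Such a sum is not an integer, so it is non-zero. ∎

**Corollary 3.** *Let $w_i=2^{-i}$ and $1\le M\le(4/3)^{\lfloor n/2\rfloor/2}-1$. A convex circuit with $M$ maxima, depth $d$, and accuracy $\delta$ satisfies*

$$\delta\ \ge\ \frac{(M+1)^{-26(d+1)}}{3n^3}.$$

*Proof:* Use only the first $m=\lceil2\log_{4/3}(M+1)\rceil$ splits from Corollary 2(a). Then $\Delta=16^{-m}/2$, $\|\mathbf w\|_2^2<1/3$, and $16^m\le16(M+1)^{20}$. Hence $5\|\mathbf w\|_2^2/\Delta\le64(M+1)^{20}\le(M+1)^{26}$, and Theorem 2 applies. ∎

## IV. Upper Bounds

Let $N(\mathbf w)$ be the number of distinct values of $q_G$ over non-empty $G$. The next theorem is proved in Appendix C. Its circuits are valid for all $\mathbf v\in\mathbb R^n$.

**Theorem 3.** *For every $\mathbf w\in\mathcal K\setminus\{\mathbf 0\}$ and $\varepsilon>0$, there are convex circuits:*

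*(a) of size $O(n^3)$, computing $g(\mathbf v,\theta)$ from $\mathbf v$ and $\theta\ge0$;*

*(b) of size $O(n^4\log(1/\delta))$, with output between $(1-\delta)\theta^*$ and $\theta^*$, for any $0<\delta\le1/2$;*

*(c) of size $O(n^3N(\mathbf w))$, computing $\theta^*$ exactly.*

*Moreover, $N(\mathbf w)\le n(2n^3)^{\rho(\mathbf w)}$. For the OSCAR weights $w_i=\lambda_1+\lambda_2(n-i)$, we have $N(\mathbf w)\le n^4$.*

By Theorems 2 and 3, a family of weight vectors has exact convex circuits of quasi-polynomial size if and only if its split rank is polylogarithmic in $n$. OSCAR has polynomial size, while Corollary 2(a) gives exponential size for weights arbitrarily close to it.

In the range of Corollary 3, we have $\log_2(M+1)\le n$. Accuracy $\delta$ then forces

$$M+1\ \ge\ d+1\ \ge\ \frac{1}{26n}\log_2\frac1{3n^3\delta}.$$

For those weights, the factor $\log(1/\delta)$ in Theorem 3(b) is thus necessary, up to factors polynomial in $n$, unless the circuit has exponential size.

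## V. Conclusions

This paper has examined how far the closed forms (1) extend to general OWL balls.

- The function $g$ has a small convex circuit, but for almost all weights its root needs one of exponential size.
- The split rank determines which weights admit exact convex circuits of quasi-polynomial size, and OSCAR admits one of polynomial size.
- For geometric weights, and below an exponential size, a convex circuit gains only $O(\log(M+1))$ correct digits per level of depth, apart from an additive $O(\log n)$.

Two questions remain open: whether the logarithmic gap between the exponents in Theorems 2 and 3 can be closed, and whether a superpolynomial bound survives at unrestricted depth when subtraction is allowed.

## Appendix A: Proof of Theorem 1

The function $\psi$ is linear on each of $2^m$ simplices, and its slope in the direction $\mathbf 1$ is different on each. We show that, in a small circuit, every function has nearly the same slope on almost all the simplices where it is nearly affine.

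*1) Test points.* For $j=1,\dots,m$ and $\mathbf z\in\{0,1\}^m$, let

$$\mathbf p_{j,0}=-\mathbf e_j,\qquad \mathbf p_{j,1}=\mathbf e_j+c_j\mathbf 1,\qquad \bar{\mathbf p}_{\mathbf z}=\frac1{2m}\sum_j\mathbf p_{j,z_j}.$$

All these points lie in $[-B,B]^m$. Let $Q(\mathbf z)=1+\mathbf c^T\mathbf z\in[1,B]$. For any function $\varphi$, define

$$\Lambda_\varphi(\mathbf z)=\sum_j(2z_j-1)\big(\varphi(\mathbf p_{j,z_j})-\varphi(\mathbf 0)\big),\qquad \eta_\varphi(\mathbf z)=\frac{\Lambda_\varphi(\mathbf z)}{Q(\mathbf z)},$$

$$D_\varphi(\mathbf z)=m\,\varphi(\mathbf 0)+\sum_j\varphi(\mathbf p_{j,z_j})-2m\,\varphi(\bar{\mathbf p}_{\mathbf z}).$$

These quantities are linear in $\varphi$ and have the following properties.

**(P1)** If $\varphi$ is convex, then $D_\varphi\ge0$, by Jensen's inequality.

**(P2)** $\Lambda_\varphi$ is affine in $\mathbf z$, because each of its terms depends on a single bit.

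**(P3)** If $\varphi$ is affine, then $\eta_\varphi$ is constant, because $\sum_j(2z_j-1)\mathbf p_{j,z_j}=Q(\mathbf z)\mathbf 1$.

**(P4)** $D_\psi=0$ and $\eta_\psi=1-1/Q$. Indeed, for $\lambda_j\ge0$, substitution in (4) gives $\psi(\sum_j\lambda_j\mathbf p_{j,z_j})=\sum_j\lambda_jc_jz_j$.

**(P5)** If $\varphi\ge\varphi'$ everywhere, with equality at $\bar{\mathbf p}_{\mathbf z}$, then

$$|\eta_\varphi(\mathbf z)-\eta_{\varphi'}(\mathbf z)|\le D_\varphi(\mathbf z)-D_{\varphi'}(\mathbf z).$$

Indeed, $Q\ge1$, and $\chi=\varphi-\varphi'\ge0$ satisfies $|\Lambda_\chi(\mathbf z)|\le m\chi(\mathbf 0)+\sum_j\chi(\mathbf p_{j,z_j})=D_\chi(\mathbf z)$.

*2) The invariant.* Let $T=\lfloor3^{m/2}\rfloor$ and $K=5B/\gamma$. Since $\gamma\le B$, we have $K\ge1+4B/\gamma$. Write $d(\varphi)$ for the depth of a function $\varphi$ in the circuit. We construct a set $E\subseteq\{0,1\}^m$ with $|E|\le MT$, and a number $\eta^\circ_\varphi$ for each $\varphi$, such that

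$$|\eta_\varphi(\mathbf z)-\eta^\circ_\varphi|\le K^{d(\varphi)}D_\varphi(\mathbf z)\qquad\text{for all }\mathbf z\notin E.\tag{5}$$

We start with $E=\emptyset$ and process the circuit in order. Enlarging $E$ preserves (5) for the functions already processed.

For an affine function, (5) follows from (P3). For a non-negative combination, take the same combination of the numbers $\eta^\circ$, and use linearity and (P1).

Now let $\varphi=\max\{\varphi_1,\dots,\varphi_r\}$. Write $\eta_k^\circ=\eta^\circ_{\varphi_k}$ and $L=K^{d(\varphi)-1}\ge1$. Partition the complement of $E$ into classes $V_1,\dots,V_r$, so that $\varphi(\bar{\mathbf p}_{\mathbf z})=\varphi_k(\bar{\mathbf p}_{\mathbf z})$ for $\mathbf z\in V_k$. By (P5) and the induction hypothesis, every $\mathbf z\in V_k$ satisfies

$$|\eta_\varphi(\mathbf z)-\eta^\circ_k|\le\big(D_\varphi(\mathbf z)-D_{\varphi_k}(\mathbf z)\big)+L\,D_{\varphi_k}(\mathbf z)\le L\,D_\varphi(\mathbf z).\tag{6}$$

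Sort each class by non-decreasing $D_\varphi$, and call it *large* if it has more than $T$ elements. For a large class $V_k$, let $U_k$ consist of its first $T+1$ elements, and let $\beta_k=\max_{U_k}D_\varphi$. Let $h$ index a large class with the smallest $\beta_h$. If no class is large, choose $h$ arbitrarily.

Set $\eta^\circ_\varphi=\eta^\circ_h$. For each $k\ne h$, add to $E$ the first $T$ elements of $V_k$, or all of them if there are fewer. This adds at most $(r-1)T$ elements. For $\mathbf z\in V_h$, (5) follows from (6).

Consider a surviving $\mathbf z\in V_k$ with $k\ne h$. Then $V_k$ and $V_h$ are both large, and $D_\varphi(\mathbf z)\ge\beta_k\ge\beta_h$. There are $(T+1)^2>3^m$ pairs in $U_k\times U_h$, and their sums lie in $\{0,1,2\}^m$. Hence two distinct pairs have the same sum:

$$\mathbf z_1+\mathbf z_1'=\mathbf z_2+\mathbf z_2',\qquad \mathbf z_1,\mathbf z_2\in U_k,\quad \mathbf z_1',\mathbf z_2'\in U_h.$$

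Necessarily $\mathbf z_1\ne\mathbf z_2$. By (P2), we may define

$$X=\Lambda_\varphi(\mathbf z_1)-\Lambda_\varphi(\mathbf z_2)=\Lambda_\varphi(\mathbf z_2')-\Lambda_\varphi(\mathbf z_1'),$$

$$Y=Q(\mathbf z_1)-Q(\mathbf z_2)=Q(\mathbf z_2')-Q(\mathbf z_1'),$$

and $|Y|\ge\gamma$ by the definition of separation. Multiplying (6) by $Q\le B$ at these four points gives

$$|X-\eta_k^\circ Y|\le2BL\beta_k,\qquad |X-\eta_h^\circ Y|\le2BL\beta_h.$$

Therefore $|\eta^\circ_k-\eta^\circ_h|\le(4B/\gamma)L\,D_\varphi(\mathbf z)$. Together with (6), this yields

$$|\eta_\varphi(\mathbf z)-\eta_h^\circ|\le(1+4B/\gamma)\,L\,D_\varphi(\mathbf z)\le K^{d(\varphi)}D_\varphi(\mathbf z),$$

which completes the induction.

*3) The output.* The assumption on $M$ gives $|E|\le2^m-3^{m/2}<2^m-1$. Hence there are two distinct vectors $\mathbf z,\mathbf z'\notin E$.

Let $\varphi$ be the output, and let $\xi=\max_{\|\mathbf t\|_\infty\le B}|\varphi(\mathbf t)-\psi(\mathbf t)|$. By (P4) and linearity, $D_\varphi\le4m\xi$ and $|\eta_\varphi-\eta_\psi|\le2m\xi$. Applying (5) at $\mathbf z$ and $\mathbf z'$,

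$$\frac{\gamma}{B^2}\le\Big|\frac1{Q(\mathbf z)}-\frac1{Q(\mathbf z')}\Big|=|\eta_\psi(\mathbf z)-\eta_\psi(\mathbf z')|\le4m\xi+8mK^d\xi\le12mK^d\xi.$$

Thus $\xi\ge5/(12mBK^{d+1})\ge1/(3mBK^{d+1})$. ∎

## Appendix B: Proof of Theorem 2

We show that, after rescaling, $\theta^*$ restricts to the function $\psi$ on an affine image of the box $[-B,B]^m$.

Let $a_1,\dots,a_m>0$ be the values of the splits, and let $k_1,\dots,k_m$ be their cut positions. Let $G_0$ be the set whose blocks are the $m$ supports, together with every other index as a singleton. Write

$$\mathbf w^0=\mathbf w^{G_0},\qquad q_0=q_{G_0},\qquad \mathbf f_j=\mathbf w^{G_0\cup\{k_j\}}-\mathbf w^0.$$

The vector $\mathbf f_j$ sums to zero and vanishes outside the $j$-th support, on which $\mathbf w^0$ is constant. Hence $\mathbf w^0,\mathbf f_1,\dots,\mathbf f_m$ are mutually orthogonal, and $\|\mathbf f_j\|_2^2=\mathbf w^T\mathbf f_j=a_j$.

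Every vertex of the box

$$\mathcal W=\Big\{\mathbf w^0+\sum_j\sigma_j\mathbf f_j:\ \boldsymbol\sigma\in[0,1]^m\Big\}$$

has the form $\mathbf w^G$. By convexity, $\mathcal W\subset\mathcal K$ and $\Omega^*_{\mathbf w}\le1$ on $\mathcal W$.

Take $c_j=a_j/q_0$ in Theorem 1, so that $\gamma=\Delta/q_0$ and $Bq_0=q_0+\sum_ja_j\le\|\mathbf w\|_2^2$. Since $\mathbf w^0$ and $\mathbf w$ have the same sum, $q_0\ge\|\mathbf w\|_1^2/n\ge\|\mathbf w\|_2^2/n$. Consequently,

$$B\le n,\qquad \gamma/B\ge\Delta/\|\mathbf w\|_2^2.\tag{7}$$

For $\mathbf t\in[-B,B]^m$, equation (4) gives $0\le\psi(\mathbf t)\le B$. Define

$$\alpha=\frac{2\varepsilon}{q_0},\qquad \sigma_j=\frac12+\frac{t_j}{2B}\in[0,1],\qquad \vartheta=\frac12+\frac{\psi(\mathbf t)}{2B}\in\Big[\frac12,1\Big],$$

and let

$$\mathbf v(\mathbf t)=\alpha\Big(\mathbf w^0+\sum_j\sigma_j\mathbf f_j\Big),$$

$$\mathbf x=\alpha\Big((1-\vartheta)\mathbf w^0+\sum_j(\sigma_j-\vartheta)_+\mathbf f_j\Big),\qquad \mathbf y=\mathbf w^0+\sum_j\min\{\sigma_j/\vartheta,1\}\,\mathbf f_j.$$

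Then $\mathbf v(\mathbf t)=\mathbf x+\alpha\vartheta\,\mathbf y$, with $\mathbf y\in\mathcal W$ and $\mathbf x\in\alpha(1-\vartheta)\mathcal W\subset\mathcal K$. By orthogonality and (4),

$$\mathbf y^T\mathbf x=\mathbf w^T\mathbf x=\alpha q_0\Big(1-\vartheta+\sum_jc_j(\sigma_j-\vartheta)_+\Big)=\frac{\alpha q_0}2=\varepsilon.$$

Thus $\Omega_{\mathbf w}(\mathbf x)=\varepsilon$. Since $\Omega^*_{\mathbf w}(\mathbf y)\le1$, we also have $\mathbf y\in\partial\Omega_{\mathbf w}(\mathbf x)$, so $\mathbf x=\operatorname{prox}_{\alpha\vartheta\Omega_{\mathbf w}}(\mathbf v(\mathbf t))$. The number $\alpha\vartheta$ is therefore the root of $g(\mathbf v(\mathbf t),\cdot)$, that is,

$$\theta^*(\mathbf v(\mathbf t))=\frac\alpha2+\frac{\alpha}{2B}\,\psi(\mathbf t).$$

Let $\varphi$ have accuracy $\delta$. The map $\mathbf t\mapsto\mathbf v(\mathbf t)$ is affine, so $(2B/\alpha)\,\varphi(\mathbf v(\mathbf t))-B$ has a convex circuit with the same depth and number of maxima. On the box, $\mathbf v(\mathbf t)\in\mathcal K$ and $\Omega^*_{\mathbf w}(\mathbf v(\mathbf t))\le\alpha$, so this function is within $2B\delta$ of $\psi$. Theorem 1 gives

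$$\delta\ge\frac1{6mB^2}\Big(\frac\gamma{5B}\Big)^{d+1}.$$

The result follows from (7) and $m\le n/2$. ∎

## Appendix C: Proof of Theorem 3

Compute $S_1,\dots,S_n$ by (3). Consider the acyclic graph with a source, a sink, a node $(i,j)$ for each $0\le i<j\le n$, and the following $O(n^3)$ arcs:

- from the source to $(0,j)$, with length $0$;
- from $(i,j)$ to $(j,k)$, with length $(\mu(i,j)-\mu(j,k))\,S_j(\mathbf v)$;
- from $(i,j)$ to the sink, with length $\mu(i,j)\,S_j(\mathbf v)$.

All coefficients are non-negative. Paths from source to sink correspond to non-empty sets $G$, with the nodes as blocks. By summation by parts, the length of the path is $\Omega_{\mathbf w^G}(\mathbf v)$. The longest-path recursion uses only sums and maxima.

*(a)* Add $\theta\sum_{l=i+1}^j(w_l-\mu(i,j))^2$ to each arc entering $(i,j)$, and add $\theta\sum_{l>j}w_l^2$ to the arc from $(i,j)$ to the sink. Along a path, these additions total $\theta\|\mathbf w-\mathbf w^G\|_2^2$. The longest path therefore has length

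$$F(\mathbf v,\theta)=\max_{G\ne\emptyset}\big\{\Omega_{\mathbf w^G}(\mathbf v)+\theta(\|\mathbf w\|_2^2-q_G)\big\}.$$

By Lemma 1, $g=(F-\theta\|\mathbf w\|_2^2)_+-\varepsilon$. The term $-\theta\|\mathbf w\|_2^2$ is affine in the input $(\mathbf v,\theta)$, so this is a convex circuit.

*(b)* In the circuit for $F$, the variable $\theta$ has only non-negative coefficients, so it can be replaced by the output of another convex circuit. Hence each step of the iteration

$$\theta_0=0,\qquad \theta_{l+1}=\frac{\big(F(\mathbf v,\theta_l)-\varepsilon\big)_+}{\|\mathbf w\|_2^2}$$

adds $O(n^3)$ to the size. Let $\theta_G$ denote the ratio in (2), and let $\kappa_G=q_G/\|\mathbf w\|_2^2\le1$. Then

$$\theta_{l+1}=\max\Big\{0,\ \max_{G\ne\emptyset}\big[(1-\kappa_G)\theta_l+\kappa_G\theta_G\big]\Big\}.$$

The first block of $G$ has sum at least $w_1$ and mean at least $\|\mathbf w\|_1/n$. Thus $q_G\ge w_1\|\mathbf w\|_1/n\ge\|\mathbf w\|_2^2/n$, that is, $\kappa_G\ge1/n$.

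By induction, $0\le\theta_l\le\theta^*$. If $\theta^*>0$, choosing $G$ with $\theta_G=\theta^*$ gives $\theta^*-\theta_{l+1}\le(1-1/n)(\theta^*-\theta_l)$. Hence $\lceil n\ln(1/\delta)\rceil$ steps suffice.

*(c)* Return to the original lengths. Attach to each node the running sum of the quantities $(j-i)\mu(i,j)^2$ along the path, including the node itself. This sum equals $q_{G'}$ for an initial segment $G'$ of $G$, so it takes at most $N(\mathbf w)$ values. The enlarged graph has $O(n^3N(\mathbf w))$ arcs, and we give it one sink for each value $q$. The longest path to that sink has length $\max\{\Omega_{\mathbf w^G}(\mathbf v):q_G=q\}$. Formula (2) then yields $\theta^*$ with $O(N(\mathbf w))$ further operations.

*The bound on $N(\mathbf w)$.* Choose splits greedily, starting from $j_0=0$. Suppose that $l$ splits have been chosen, with values $a_1,\dots,a_l$, and that the last support ends at $j_l$. Let

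$$Z_l=\Big\{\sum_{h\le l}\sigma_ha_h:\ \sigma_h\in\{-1,0,1\}\Big\}.$$

Among the splits with support to the right of $j_l$ and value outside $Z_l$, choose one whose support ends first, and call its endpoint $j_{l+1}$. The chosen values have distinct subset sums, so the process stops after $m\le\rho(\mathbf w)$ steps. By the greedy rule, every split whose support avoids $j_1,\dots,j_m$ has its value in $Z_m$.

Now consider a block $I$ of some $G$ that avoids $j_1,\dots,j_m$. Cutting it repeatedly into singletons shows that its contribution to $q_G$ is $\sum_{i\in I}w_i^2$ minus a sum of $|I|-1$ elements of $Z_m$. Therefore $q_G$ is determined by:

- $\max G$, with $n$ choices;
- the blocks that contain one of $j_1,\dots,j_m$, with at most $n^{2m}$ choices;
- an integer combination of $a_1,\dots,a_m$ with coefficients in $(-n,n)$, with at most $(2n)^m$ choices.

This gives $N(\mathbf w)\le n(2n^3)^{\rho(\mathbf w)}$.

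Finally, for OSCAR, a set $G$ with block lengths $b_1,\dots,b_r$ has

$$q_G=\sum_{i\le\max G}w_i^2-\frac{\lambda_2^2}{12}\sum_l(b_l^3-b_l).$$

This is determined by $\max G$ and an integer in $[0,n^3)$, so $N(\mathbf w)\le n^4$. ∎
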